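# A One-Step Proof of Gradient Convergence for Direct Search Based on Sufficient Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Zhang proved that direct search based on sufficient decrease satisfies $\lim_k\|\nabla f(x_k)\|=0$ under the following assumptions: $f$ is bounded below and has a Lipschitz gradient, the direction sets consist of unit vectors and have cosine measures bounded away from zero, the forcing function is $c\alpha^p$ with $p>1$, and each success expands the step size by a factor $\gamma>1$. We give a simpler proof under the same assumptions. A one-step induction shows that $\|\nabla f(x_k)\|\le A\alpha_k+B\alpha_k^{p-1}$ at every iteration, with explicit constants $A$ and $B$. The theorem follows because the step size $\alpha_k$ tends to zero. For $p=2$, the same bound gives $\sum_k\|\nabla f(x_k)\|^2<\infty$.

**Keywords:** derivative-free optimization, direct search, sufficient decrease, gradient convergence

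## 1 Introduction

Direct-search methods [4, 9] address the problem

$$\min_{x\in\mathbb{R}^n} f(x) \tag{1.1}$$

by comparing values of $f\colon\mathbb{R}^n\to\mathbb{R}$, with no use of derivatives. This paper concerns the variant that accepts a trial point only when it gives a sufficient decrease.

**Direct search and known convergence results.** The classical analysis for smooth $f$ rests on two facts [9]. The step size $\alpha_k$ tends to zero, and it controls $\|\nabla f(x_k)\|$ whenever iteration $k$ is unsuccessful. These facts yield $\liminf_k\|\nabla f(x_k)\|=0$. Huang and Zhang [8, Theorem 4.1] obtain the full limit

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0 \tag{1.2}$$

when successful iterations expand the step size. They argue by contradiction, using two sequences of stopping times to follow the iterates between regions of small and large gradient.

**Related developments.** The limit (1.2) with step-size expansion also appears in the survey of Dzahini, Rinaldi, Royer, and Zeffiro [6, Lemma 2.5 and Theorem 2.2], which credits it to work on Riemannian direct search; see Kungurtsev, Rinaldi, and Zeffiro [10]. The idea there is to pair every iterate with a nearby unsuccessful one. Demirci, Sabug, Fasel, and Kerrigan [5, Theorem 2] write out a concise argument of this kind for a different algorithm. They look ahead to the next iteration that reduces the radius, prove that it exists, and bound the distance to it by a geometric series. This *look-ahead argument* is the simplest earlier route to (1.2) that we know of.

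For derivative-free methods with line searches, the gradient is known to be controlled by the step sizes at every iteration [1, 2]. We prove a bound of this type for plain direct search.

**Contribution.** Under exactly the assumptions of [8, Theorem 4.1], recalled in Sections 2 and 3, we show that

$$\|\nabla f(x_k)\|\le A\alpha_k+B\alpha_k^{p-1}\quad\text{for all }k\ge0, \tag{1.3}$$

where $p>1$ is the exponent of the forcing function and $A$, $B$ are constants. The proof is an induction with two cases of one line each. Since $\alpha_k\to0$, the limit (1.2) follows at once. The argument needs no stopping time, auxiliary index, subsequence, geometric series, or contradiction. It also shows that a power of the gradient norms is summable.

**Organization.** The algorithm is recalled in Section 2, and the two classical facts are proved in Section 3. Section 4 establishes (1.3) and the main theorem. Section 5, which the main proof does not use, covers the extensions considered in [8]. Section 6 concludes.

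## 2 The algorithm and its assumptions

We work with the algorithm of [8]. The norm is Euclidean throughout.

---

**Algorithm 2.1** Direct search based on sufficient decrease

The inputs are $x_0\in\mathbb{R}^n$, $\alpha_0>0$, parameters $0<\theta<1<\gamma$, and a forcing function $\rho\colon(0,\infty)\to(0,\infty)$. Iteration $k=0,1,2,\dots$ proceeds as follows.

1. Choose a set $\mathcal{D}_k$ of nonzero directions in $\mathbb{R}^n$.
2. If some $d\in\mathcal{D}_k$ satisfies
$$f(x_k)-f(x_k+\alpha_kd)>\rho(\alpha_k), \tag{2.1}$$
the iteration is *successful*. Take any such $d$, and let $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\gamma\alpha_k$.
3. Otherwise, the iteration is *unsuccessful*. Let $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

---

**Definition 2.1** (Cosine measure [9])**.** For a finite nonempty set $\mathcal{D}\subset\mathbb{R}^n\setminus\{0\}$, let

$$\operatorname{cm}(\mathcal{D})=\min_{v\ne0}\,\max_{d\in\mathcal{D}}\frac{d^{\mathsf T}v}{\|d\|\|v\|}.$$

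The directions and the forcing function are subject to three conditions.

**Assumption 2.1.** *Every $\mathcal{D}_k$ is finite, and its elements have norm one.*

**Assumption 2.2.** *For some $\kappa>0$, the inequality $\operatorname{cm}(\mathcal{D}_k)\ge\kappa$ holds for all $k$.*

**Assumption 2.3.** *We have $\rho(\alpha)=c\alpha^p$, where $c>0$ and $p>1$.*

## 3 Preliminary results

The conditions on the objective are as follows.

**Assumption 3.1.** *The function $f$ is of class $C^1$, and $\inf f>-\infty$.*

**Assumption 3.2.** *For some $L>0$, we have $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^n$.*

From now on, we write $g_k=\|\nabla f(x_k)\|$. The two lemmas below are classical (see [7, Lemma 4.1] and [9, Theorem 3.3], respectively). We prove both to keep the paper self-contained.

**Lemma 3.1.** *Let Assumptions 2.3 and 3.1 hold for Algorithm 2.1. Then $\sum_k\alpha_k^p<\infty$, and hence $\alpha_k\to0$.*

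**Proof.** Every iteration satisfies

$$\alpha_{k+1}^p\le\theta^p\alpha_k^p+\frac{\gamma^p}{c}\,[f(x_k)-f(x_{k+1})].$$

Indeed, both terms on the right are nonnegative. The first equals $\alpha_{k+1}^p$ if the iteration is unsuccessful, and the second exceeds $\alpha_{k+1}^p$ by (2.1) if it is successful. Summing over $k<N$ gives

$$(1-\theta^p)\sum_{k=0}^{N}\alpha_k^p\le\alpha_0^p+\frac{\gamma^p}{c}\,[f(x_0)-\inf f]\quad\text{for every }N.\qquad\square$$

**Lemma 3.2.** *Let Assumptions 2.1–2.3 and 3.2 hold for Algorithm 2.1. If iteration $k$ is unsuccessful, then*

$$\kappa g_k\le L\alpha_k+c\alpha_k^{p-1}.$$

**Proof.** Choose a unit vector $d\in\mathcal{D}_k$ with $-\nabla f(x_k)^{\mathsf T}d\ge\kappa g_k$. Since (2.1) fails, the mean value theorem provides a point $\xi_k$ with $\|\xi_k-x_k\|\le\alpha_k$ such that

$$c\alpha_k^{p-1}\ge\frac{f(x_k)-f(x_k+\alpha_kd)}{\alpha_k}=-\nabla f(\xi_k)^{\mathsf T}d\ge\kappa g_k-\|\nabla f(\xi_k)-\nabla f(x_k)\|. \tag{3.1}$$

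The last norm is at most $L\alpha_k$. $\square$

## 4 Main results

We state the theorem in Section 4.1, prove the bound (1.3) in Section 4.2, and deduce the theorem in Section 4.3.

### 4.1 Main theorem and proof strategy

**Theorem 4.1** ([8, Theorem 4.1])**.** *Let Assumptions 2.1–2.3, 3.1, and 3.2 hold for Algorithm 2.1. Then*

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0.$$

The strategy is to enlarge the constants in Lemma 3.2 until its conclusion is preserved by successful iterations as well. A success raises $g_k$ by at most $L\alpha_k$, while it raises $A\alpha_k$ by $A(\gamma-1)\alpha_k$. If $A\ge L/(\gamma-1)$, the bound therefore grows at least as fast as the gradient norm.

### 4.2 A gradient bound at every iteration

Define

$$A=\max\left\{\frac{g_0}{\alpha_0},\ \frac{L}{\kappa\theta},\ \frac{L}{\gamma-1}\right\},\qquad B=\frac{c}{\kappa\theta^{p-1}}.$$

The three entries in $A$ handle the starting point, the unsuccessful iterations, and the successful ones, in that order.

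**Lemma 4.1.** *Let Assumptions 2.1–2.3 and 3.2 hold for Algorithm 2.1. Then*

$$g_k\le A\alpha_k+B\alpha_k^{p-1}\quad\text{for all }k\ge0. \tag{4.1}$$

**Proof.** The bound holds for $k=0$ because $g_0\le A\alpha_0$. Assume that it holds for $k$.

If iteration $k$ is unsuccessful, then $x_{k+1}=x_k$ and $\alpha_k=\alpha_{k+1}/\theta$. Lemma 3.2 gives

$$g_{k+1}=g_k\le\frac{L}{\kappa}\alpha_k+\frac{c}{\kappa}\alpha_k^{p-1}\le A\alpha_{k+1}+B\alpha_{k+1}^{p-1}.$$

If iteration $k$ is successful, then $\|x_{k+1}-x_k\|=\alpha_k$ and $\alpha_{k+1}=\gamma\alpha_k>\alpha_k$. Since $A+L\le\gamma A$,

$$g_{k+1}\le g_k+L\alpha_k\le(A+L)\alpha_k+B\alpha_k^{p-1}\le A\alpha_{k+1}+B\alpha_{k+1}^{p-1}.\qquad\square$$

### 4.3 Proof of Theorem 4.1

**Proof.** By Lemma 3.1, $\alpha_k\to0$. As $p>1$, the right-hand side of (4.1) tends to zero. $\square$

**Remark 4.1.** The look-ahead argument also uses Lemmas 3.1 and 3.2, or their analogues. It then takes four further steps.

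1. It introduces the first unsuccessful index $\ell(k)\ge k$ and shows by contradiction that this index exists.
2. It bounds $\|x_{\ell(k)}-x_k\|$ by summing a geometric series.
3. It transfers the gradient bound from $x_{\ell(k)}$ to $x_k$.
4. It passes to the limit along $\ell(k)$.

Lemma 4.1 replaces these steps with one inequality, checked across a single iteration. The underlying observation, that step-size growth compensates for the distance traveled, comes from the earlier work [5, 6, 8, 10]. Inductive lower bounds on the step size are also familiar from trust-region theory [3, Chapter 6], where they involve a fixed lower bound on the gradient norms. Our contribution is to run the induction against the *current* gradient norm.

The look-ahead argument bounds $g_k$ by a future step size. Because (4.1) involves the current one, it gives a quantitative statement with no further analysis of the algorithm.

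**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $r=\max\{p,\,p/(p-1)\}$. Then $\sum_k\|\nabla f(x_k)\|^r<\infty$. In particular, the total number of indices $k$ with $\|\nabla f(x_k)\|>\epsilon$ is $O(\epsilon^{-r})$.*

**Proof.** For large $k$ we have $\alpha_k\le1$, so (4.1) gives $g_k\le(A+B)\alpha_k^{\min\{1,p-1\}}$. Hence $g_k^r\le(A+B)^r\alpha_k^p$ for these $k$, and Lemma 3.1 applies. The number of indices with $g_k>\epsilon$ is at most $\epsilon^{-r}\sum_kg_k^r$. $\square$

The exponent $r$ is the one in Vicente's bound [11] on the *first* index with $g_k\le\epsilon$. Bounds that count all iterations above a tolerance are known for line-search methods [1].

## 5 Extensions to relaxed updates and continuous gradients

Huang and Zhang add two statements to their main theorem. First, an unsuccessful iteration may move to any point with $f(x_{k+1})\le f(x_k)$ [8, Remark 2.1]; we call this the *relaxed update*. Second, limit points are stationary if $\nabla f$ is only locally Lipschitz [8, Theorem 5.1].

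Lemma 4.1 uses $x_{k+1}=x_k$ at unsuccessful iterations, so we do not claim it or Corollary 4.1 for the relaxed update. For completeness, we recover both statements by a one-step version of the look-ahead argument, whose idea belongs to [5, 6, 10].

**Theorem 5.1.** *Let Assumptions 2.1–2.3 and 3.1 hold for Algorithm 2.1, possibly with the relaxed update.*

(a) *If Assumption 3.2 also holds, then $\|\nabla f(x_k)\|\to0$.*

(b) *Even without Assumption 3.2, $\nabla f$ vanishes at each limit point of $\{x_k\}$.*

The proofs of Lemmas 3.1 and 3.2 apply unchanged to the relaxed update, and (3.1) does not use Assumption 3.2. Let $\mathcal{U}$ be the set of unsuccessful indices. It is infinite because $\alpha_k\to0$.

**Lemma 5.1.** *In the setting of Theorem 5.1, let $\phi\colon\mathbb{R}^n\to[0,\infty)$ be $M$-Lipschitz. If $\phi(x_k)\to0$ along $\mathcal{U}$, then $\phi(x_k)\to0$.*

**Proof.** Put $h_k=\phi(x_k)+M\alpha_k/(\gamma-1)$, which tends to zero along $\mathcal{U}$. At a successful iteration,

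$$h_{k+1}\ge\phi(x_k)-M\alpha_k+\frac{M\gamma\alpha_k}{\gamma-1}=h_k.$$

Thus $\phi(x_k)\le h_k\le h_\ell$, where $\ell$ is the first element of $\mathcal{U}$ with $\ell\ge k$. Let $k\to\infty$. $\square$

**Proof of Theorem 5.1.** (a) By Lemmas 3.1 and 3.2, the $L$-Lipschitz function $\phi=\|\nabla f\|$ satisfies the hypothesis of Lemma 5.1.

(b) By (3.1), the continuity of $\nabla f$, and $\alpha_k\to0$, every limit point of $\{x_k\}_{k\in\mathcal{U}}$ is stationary. So if $\nabla f(x^*)\ne0$, there is a $\delta>0$ such that $\|x_k-x^*\|\ge\delta$ for all large $k\in\mathcal{U}$. Applying Lemma 5.1 to $\phi(x)=\max\{0,\,\delta-\|x-x^*\|\}$ gives $\phi(x_k)\to0$. Since $\phi(x^*)=\delta>0$, the point $x^*$ is not a limit point of $\{x_k\}$. $\square$

## 6 Concluding remarks

Under the assumptions of Theorem 4.1, the step size of Algorithm 2.1 controls the gradient norm at every iteration. Gradient convergence is then a direct consequence of $\alpha_k\to0$.

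We do not settle the two questions raised in [8], but the induction shows where each one requires a new idea.

- For $\gamma=1$, no constant $A$ satisfies $A+L\le\gamma A$, so the successful case of Lemma 4.1 breaks down.
- For probabilistic direct search [7], Lemma 3.2 can fail when a poor direction set is drawn, so the unsuccessful case breaks down. Does a version of (4.1) hold in expectation?
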